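# AN EXACT CONVEX RELAXATION OF STIFFNESS OPTIMIZATION FOR SHEETS WITH COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the stiffness of a structure in frictionless contact is known to be a convex–concave saddle point problem. With Coulomb friction, equilibrium has no minimum principle, and the design problem is a nonconvex program with equilibrium constraints. We prove that convexity returns when the thickness is allowed to vanish.

The setting is a partly clamped, isotropic, linearly elastic sheet whose contact segments lie inside flat, unloaded parts of the boundary. For every friction coefficient, the infimum of the compliance over all designs and all their static Coulomb equilibria is given by a saddle problem, in which Coulomb's law is replaced by the associated friction law. The result follows from a homogenization theorem: one load-independent boundary layer of vanishing volume makes the associated response a limit of exact Coulomb equilibria, for all loads. We also determine the possible limits of the other equilibria of these designs, show that an optimal design need not exist, and prove that the optimal values of the discrete programs on uniform triangular meshes converge to the same value.

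**Key words.** structural optimization, unilateral contact, Coulomb friction, equilibrium constraints, convex relaxation, homogenization

## 1. Introduction.

A structure that rests against an obstacle is supported only where it presses on it, and where this happens depends on the design. Optimizing such a structure is therefore a mathematical program with equilibrium constraints (MPEC). For frictionless contact and a compliance objective, Petersson and Klarbring [21] reduced this program to a convex–concave saddle problem. The reduction extends to continuous sheets whose thickness may be zero [19, 20], and Patriksson and Petersson [18] used it to obtain a subgradient method with a linear cost per iteration. Other convex formulations of the frictionless problem are found in [10, 12].

These results rest on the principle of minimum potential energy, which Coulomb friction destroys. Equilibria may then be non-unique [11], and their existence in plane elasticity for large friction coefficients was established only recently, by Ballard and Iurlano [2]. Design with friction has accordingly been treated by local methods. These include nonsmooth optimization of discretized problems with small friction coefficients [3, 4, 17], and gradient-based topology optimization [13, 22]. We know of no earlier result that identifies the globally optimal value.

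In this paper we identify that value for variable thickness sheets. Let $u_1$ be the tangential displacement of the contact boundary, $u_2$ its displacement away from the obstacle, $g$ the gap and $\mu$ the friction coefficient. We show that it suffices to replace, in the saddle problem of [18],

$$u_2+g\ge 0\qquad\text{by}\qquad u_2+g\ge\mu|u_1| .$$

The resulting convex compliance is the lower semicontinuous envelope of the Coulomb compliance (Theorem 4.2). In particular the two design problems have the same infimum, also with several load cases. There is no restriction on $\mu$.

The new constraint describes Drucker's associated friction law [6], in which a body must lift in order to slide. It has been used to bound limit loads, to model interlocking asperities [15], and as a convex approximation in simulation [1]. For a given body it is a different law from Coulomb's, and the fact that it gives a bound is elementary. Our contribution is that the bound is exact once the structure is being designed. A thin layer of slanted struts, standing on a thin continuous sole, provides the lift while the sole sticks to the obstacle (Theorem 4.1). The use of slender bars to produce new effective laws is familiar from linear elasticity [5]. The difficulty here is to control exact solutions of Coulomb's law under the layer. For their existence we adapt a compactness argument from [2].

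The scope of the result is as follows. The theory is plane, static and geometrically linear, so buckling and finite rotations of the struts are not modelled. The contact segments lie inside flat parts of the boundary, and no load acts near them. As is usual in an MPEC, one minimizes over the states as well as the designs. This matters little for our designs: in the limit, their other states can differ only by releasing entire contact segments.

Section 2 states the problems, Section 3 analyzes the layer, and Section 4 contains the main theorems. Section 5 treats the finite element MPEC.

## 2. Problem Statements.

### 2.1. The Equilibrium Problem.

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain. It is clamped along $\Gamma_D$, a nonempty finite union of closed boundary arcs, and

$$\mathcal V=\{v\in H^1(\Omega)^2\mid v=0\text{ on }\Gamma_D\}.$$

The potential contact boundary $\Gamma$ consists of closed straight segments $\Gamma_1,\dots,\Gamma_n$. We assume that each $\Gamma_j$ lies in an open rectangle $O_j$ in which, in local Cartesian coordinates, $\Omega$ is given by $x_2>0$. The closures of the rectangles are disjoint from each other and from $\Gamma_D$. Near $\Gamma_j$, components refer to these coordinates.

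A *load* is a functional $f\in\mathcal V'$ that vanishes on all fields supported in $O=\bigcup_jO_j$. The *gap* $g$ is a Lipschitz function on $\Gamma$, and $\mu>0$ is a constant.

The material is isotropic with unit Young's modulus, so that strain and stress are related by $e=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)I$, where $|\nu|<1$. For a thickness function $h$ we put

$$a_h(u,v)=\int_\Omega h\,\sigma(u):e(v),\qquad \|v\|_h^2=a_h(v,v),\qquad \Pi(v,h)=\tfrac12\|v\|_h^2-f(v).$$

A *Coulomb state* of $h$ consists of $u\in\mathcal V$, a contact pressure $p$ and a friction force $q$, both in $H^{1/2}(\Gamma)'$, such that

$$a_h(u,v)=f(v)+\langle q,v_1\rangle+\langle p,v_2\rangle,\qquad\forall v\in\mathcal V,\tag{1}$$

$$u_2+g\ge0\ \text{ on }\Gamma,\qquad\langle p,u_2+g\rangle=0,\tag{2}$$

$$|q|\le\mu p,\qquad\langle q,u_1\rangle=-\mu\langle p,|u_1|\rangle .\tag{3}$$

The inequality in (3) means that $\mu p\pm q\ge0$, so $p$ and $q$ are measures.

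We shall use the local form of these conditions. By (2), $p$ vanishes on any relatively open set where $u_2+g$ has a positive lower bound. The equality in (3) can be written $\langle\mu p+q,u_1^+\rangle+\langle\mu p-q,u_1^-\rangle=0$. Hence $q=\mp\mu p$ on any relatively open set where $\pm u_1$ has a positive lower bound. Finally, testing with a logarithmic cut-off function gives, for short intervals $I$,

$$p(I)\le C\,\|p\|_{H^{1/2}(\Gamma)'}\,\big|\log|I|\big|^{-1/2}.\tag{4}$$

### 2.2. The Design Optimization Problem.

For $0<V<|\Omega|$, the set of permissible designs is

$$\mathcal H=\Big\{h\in L^\infty(\Omega)\ \Big|\ 0\le h\le1,\ \int_\Omega h=V\Big\}.$$

We call $h\in\mathcal H$ *interior* if $c\le h\le1-c$ for some $c>0$. The objective is the extended compliance of [18, 21],

$$F(u,p)=f(u)+\langle p,g\rangle ,$$

which is the classical compliance when $g=0$. Let $F_C(h)$ be the infimum of $F$ over the Coulomb states of $h$, with $F_C(h)=+\infty$ if there are none. The MPEC is

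$$\inf_{h\in\mathcal H}F_C(h).\tag{5}$$

### 2.3. The Saddle Problem.

For $J\subset\{1,\dots,n\}$, let

$$\mathcal U_J=\{v\in\mathcal V\mid v_2+g\ge\mu|v_1|\text{ on }\Gamma_j\text{ for all }j\in J\},$$

and write $\mathcal U$ when $J$ contains all indices. Define

$$\varphi(h)=\inf_{v\in\mathcal U}\Pi(v,h),\qquad\psi(v)=\max_{h\in\mathcal H}\Pi(v,h).$$

The function $\varphi$ is concave and weakly$^*$ upper semicontinuous. The set $\mathcal H$ is weakly$^*$ compact, and $\Pi(\cdot,h)$ is coercive for interior $h$. By the minimax theorem [8, Chap. VI], $\Pi$ has a saddle point on $\mathcal U\times\mathcal H$, with value

$$\Pi^*=\min_{\mathcal U}\psi=\max_{\mathcal H}\varphi .$$

Given $p$ and $q$, put $\Lambda(v)=\langle p,v_2+g\rangle+\langle q,v_1\rangle$. Each $\mathcal U_J$ is a translated cone. Hence $u\in\mathcal U_J$ minimizes $\Pi(\cdot,h)$ over $\mathcal U_J$ if and only if (1) holds with

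$$|q|\le\mu p,\qquad p(\Gamma_j)=0\ \ (j\notin J),\qquad\Lambda(u)=0.\tag{6}$$

In that case $F(u,p)=-2\Pi(u,h)$. For interior $h$ the minimizer is unique. We denote it by $u^J$, and by $u^\circ$ when $\mathcal U_J=\mathcal U$.

**LEMMA 2.1.** (Lower bound) *For every Coulomb state of $h$ and every $v\in\mathcal U$,*

$$F(u,p)+2\Pi(v,h)=\mu\langle p,|u_1|\rangle+2\Lambda(v)+\|v-u\|_h^2,\tag{7}$$

*and the three terms on the right are nonnegative. Hence $F_C(h)\ge-2\varphi(h)$.*

*Proof.* By (1)–(3), $a_h(u,v)=f(v)+\Lambda(v)-\langle p,g\rangle$ and $\|u\|_h^2=f(u)-\langle p,g\rangle-\mu\langle p,|u_1|\rangle$. Expanding $\|v-u\|_h^2$ gives (7). Further, $\Lambda(v)\ge\langle p,v_2+g-\mu|v_1|\rangle\ge0$. □

## 3. A boundary layer that changes the friction law.

### 3.1. Motivation.

Consider a slender strut in the direction $d=(\tau,1)$, where $|\tau|<\mu$. It transmits a force parallel to $d$, which lies inside the friction cone. If its foot stays in place, it imposes the constraint $u\cdot d+g\ge0$ on the body above. Struts with $\tau$ close to $\mu$ and to $-\mu$ together impose $u_2+g\ge\mu|u_1|$.

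An unloaded foot, however, is free to move away before it takes any load. We therefore join all the feet by a sole, which is stiff in stretching and flexible in bending. The main work is to prove that the sole can slip appreciably only as a whole, and only when it carries almost no force.

### 3.2. The design.

We describe the construction at one segment, which we call $\Gamma$ when no confusion can arise; it is carried out at all of them. Choose the origin and a rational number $L$ so that $\Gamma\subset(0,L)\times\{0\}$ and $[0,L]\times\{0\}\subset O$. Fix a smooth function $0\le\gamma\le1$ that equals one near $[0,L]$ and has compact support in the corresponding interval of $O\cap\{x_2=0\}$.

Let $\tau\in C_c^\infty(0,L)$ satisfy $\max|\tau|<\mu$ and take both signs on $\Gamma$. Put $d=(\tau,1)$. Let $t$ be small, with $1/t$ an even integer and $L/t$ an integer. For $0\le i<L/(2t^3)$, set

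$$y_i=2it^3,\qquad I_i=(y_i,y_i+t^3),\qquad\tau_i=\tau(y_i),\qquad d_i=d(y_i).$$

The structure has three parts:

- the *sole* $S=(0,L)\times(0,t)$;
- the *struts* $T_i=\{(y,t)+sd_i\mid y\in I_i,\ 0\le s\le t\}$, with union $T$;
- the *body* $B$, obtained by removing $\{x_2\le2t\gamma(x_1)\}$ from $\Omega$ inside $O$.

For small $t$ the struts are disjoint, even when continued down through the sole, and the three parts form a connected Lipschitz domain $\Omega_t$. Given an interior design $h$, let $h_t$ equal $1$ on $S\cup T$, equal $\kappa_th$ on $B$, and vanish elsewhere. The factor $\kappa_t\to1$ is chosen so that $h_t\in\mathcal H$. Every $H^1$ field on $\Omega_t$ extends to $\Omega$, and (1)–(3) do not depend on the extension.

To select states, we temporarily apply an artificial force to the end of each sole. Let $\ell_j(v)=t^{-1}\int_0^tv_1(0,x_2)\,dx_2$. A *restrained state* is a quadruple $(u,p,q,\theta)$, with $\theta\in\mathbb R^n$, that satisfies (2), (3) and

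$$a_{h_t}(u,v)+\sum_j\theta_j\ell_j(v)=f(v)+\langle q,v_1\rangle+\langle p,v_2\rangle\quad\forall v\in\mathcal V,\qquad\theta_j\ell_j(u)\ge0\quad\forall j.\tag{8}$$

Coulomb states are the restrained states with $\theta=0$.

In the rest of this section we fix $h$, $\tau$ and a bound on $\|f\|+\|g\|_{C^{0,1}}$. Constants may depend on these, but not on $t$ or on the state. We take $t$ sufficiently small.

The body is the image of $\Omega$ under a diffeomorphism that tends to the identity in $C^1$. Korn's inequality therefore holds on $B$ with a uniform constant. Reflection across $x_2=2t\gamma(x_1)$ extends $u|_B$ to a field $\tilde u\in\mathcal V$ with $\|\tilde u\|_{H^1}\le C\|u\|_{h_t}$ and $f(u)=f(\tilde u)$.

Let $G$ be a fixed smooth field, supported in $O$ and equal to $(0,\|g\|_\infty)$ near the soles. Testing (8) with $u-G$ gives $a_{h_t}(u,u-G)\le f(\tilde u)$, which bounds $u$. Testing with fields that vanish near the ends of the soles then bounds $p$ and $q$. Thus

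$$\|u\|_{h_t}+\|\tilde u\|_{H^1(\Omega)}+\|p\|_{H^{1/2}(\Gamma)'}+\|q\|_{H^{1/2}(\Gamma)'}\le C.\tag{9}$$

The field $z=u-\tilde u$ vanishes on $B$. Integrating $d_i\cdot e(z)d_i$ along lines parallel to $d_i$ gives

$$\int_{I_i}|z(y,t)\cdot d_i|^2dy\le Ct\int_{T_i}|e(z)|^2,\qquad\sum_i\int_{I_i}|z(y-t\tau_i,0)\cdot d_i|^2dy\le Ct.\tag{10}$$

The constants in (9) and (10) do not depend on $\tau$.

**LEMMA 3.1.** (Struts transmit only axial force) *Every Lipschitz field $v$ on $\bar S$ has an extension $\hat v$ to $\Omega_t$ that vanishes on $B$ and satisfies*

$$\int_{T_i}|e(\hat v)|^2\le Ct^2|v(y_i,t)\cdot d_i|^2+Ct^6\|v(\cdot,t)\|_{C^{0,1}}^2.\tag{11}$$

*If $v\cdot d=0$ on the top of the sole, then every restrained state satisfies*

$$\Big|\int_S\sigma(u):e(v)+\theta\ell(v)-\langle q,v_1\rangle-\langle p,v_2\rangle\Big|\le Ct^{3/2}\|v(\cdot,t)\|_{C^{0,1}}.\tag{12}$$

*Proof.* Let $\mathbf a,\mathbf b$ be unit vectors along and across $T_i$, with coordinates $s,r$ measured from $(y_i,t)$. Let $\eta(s)$ decrease smoothly from $1$ to $0$ on $[t/3,2t/3]$. The fields $\eta\mathbf a$ and $\eta\mathbf b-r\eta'\mathbf a$ have strains of order $t^{-1}$ and $t$, respectively, and $T_i$ has area $t^4$. A combination of them extends the constant $v(y_i,t)$. The remainder $v(\cdot,t)-v(y_i,t)$ can be cut off linearly within the height $t^3$. This gives (11).

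For (12), sum (11) over the $O(t^{-3})$ struts, and test (8) with $\hat v$. □

### 3.3. Existence of states.

We recall Flamant's solution for a line load on a half-plane [9, Chap. 2]. For a measure $m$ on a bounded interval $I$, put

$$U[m](x)=\frac2\pi\int\log\frac{|I|}{|x-y|}\,dm(y),\qquad W[m](x)=\frac{1-\nu}2\int\operatorname{sgn}(x-y)\,dm(y).$$

**LEMMA 3.2.** *Let $Q=I\times(0,b)$ and $I'\Subset I$, and let $\chi\in C_c^\infty(I)$ satisfy $0\le\chi\le1$ and equal one near $\bar I'$. Suppose that $u\in H^1(Q)^2$ solves the homogeneous equations of elasticity, and that its traction $(q,p)$ on $I\times\{0\}$ is a measure. Then, almost everywhere on $I'$,*

$$u_1=U[\chi q]-W[\chi p]+\xi_1,\qquad u_2=U[\chi p]+W[\chi q]+\xi_2.\tag{13}$$

*Here $\xi$ depends linearly on $u$, and $\|\xi-\bar u\|_{C^1(I')}\le C\|\nabla u\|_{L^2(Q)}$, where $\bar u$ is the mean of $u$ over $Q$.*

*Proof.* The traction $\chi(q,p)$ has $H^{-1/2}$ norm at most $C\|\nabla u\|_{L^2(Q)}$. Its Flamant field obeys the same bound in $H^1(Q)$, and has the displayed potentials as boundary values. The difference between $u$ and this field is traction-free near $\bar I'$, so elliptic regularity applies to it. □

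The next proof combines Duvaut's regularization [7] with an observation from [2]: in the plane, the coupling between friction force and normal displacement is compact on the friction cone.

**LEMMA 3.3.** *Let $\Phi_j\ge0$ be convex $C^1$ functions with $\Phi_j(0)=0$. Then $h_t$ has a restrained state with $\theta_j=\Phi_j'(\ell_j(u))$ for all $j$.*

*Proof.* Let $\rho_\varepsilon$ be a mollifier. For a nonnegative $\pi\in H^{1/2}(\Gamma)'$, minimize

$$\Pi(v,h_t)+\sum_j\Phi_j(\ell_j(v))+\mu\int(\rho_\varepsilon*\pi)\,|v_1|\,dx_1$$

over the clamped fields on $\Omega_t$ with $v_2+g\ge0$ on $\Gamma$. The minimizer satisfies (2) and (8), with $p\geq 0$ and with a friction force $q$ on the bottom of the soles such that

$$|q|\le\mu\rho_\varepsilon*\pi,\qquad qu_1=-\mu(\rho_\varepsilon*\pi)|u_1|.$$

The argument for (9) bounds $u$, $p$ and $q$ independently of $\pi$ and $\varepsilon$. The map $\pi\mapsto p$ takes weakly convergent sequences to strongly convergent ones. By Schauder's theorem it has a fixed point, which gives a triple $(u^\varepsilon,p^\varepsilon,q^\varepsilon)$.

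Let $(u,p,q)$ be a weak limit as $\varepsilon\to0$. Then (8), $|q|\le\mu p$ and $u_2+g\ge0$ hold. Apply Lemma 3.2 to one sole, with $I'$ containing a neighbourhood of $\Gamma_j$. By (4), the functions $W[q^\varepsilon]$ are equicontinuous. Hence $W[q^\varepsilon]+\xi_2^\varepsilon$ converges uniformly. Since $\langle p^\varepsilon,u_2^\varepsilon+g\rangle=0$ on $\Gamma_j$, (13) gives

$$\lim\langle p^\varepsilon,U[p^\varepsilon]\rangle=\langle p,U[p]\rangle-\langle p,u_2+g\rangle .$$

The form $\langle p,U[p]\rangle$ is the square of an equivalent Hilbert norm on $H^{1/2}(\Gamma_j)'$; this is the coercivity of the single layer operator [14]. Weak lower semicontinuity now shows that $\langle p,u_2+g\rangle=0$ and that $p^\varepsilon\to p$ strongly.

Since $|u_1^\varepsilon|\rightharpoonup|u_1|$ in $H^{1/2}$, it follows that $\langle q^\varepsilon,u_1^\varepsilon\rangle\to-\mu\langle p,|u_1|\rangle$. Test the regularized equation with $u^\varepsilon$ and the limit equation with $u$. Lower semicontinuity of the energy gives $\langle q,u_1\rangle\le-\mu\langle p,|u_1|\rangle$. The reverse inequality follows from $|q|\le\mu p$. □

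### 3.4. Estimates in the sole.

Divide $S$ into squares $Q_m$ of side $t$. Let $x^m$ be the abscissa of the centre of $Q_m$, and $\bar z^m$ the mean of $z$ over $Q_m$.

**LEMMA 3.4.** *Every restrained state satisfies*

$$\|\nabla z\|_{L^2(S)}+\|\nabla u\|_{L^2(S)}\le C,\qquad|\bar z^m|\le Ct^{-1/2},\qquad|\bar z^m\cdot d(x^m)|\le C.$$

*Proof.* Let $b_m$ be the $L^2$ norm of $e(z)$ over $Q_m$ and the struts standing on it. Then $\sum b_m^2\le C$. By Korn's inequality there is a rigid motion $r_m$, with mean $\bar z^m$ and rotation $\omega_m$, such that $\|\nabla(z-r_m)\|_{L^2(Q_m)}$ and the root mean square of $z-r_m$ on each side of $Q_m$ are at most $Cb_m$.

By (10), the root mean square of $r_m\cdot d_i$ over the strut bases on $Q_m$ is at most $Cb_m$. Replacing $d_i$ by $d(x^m)$ changes this quantity by $O(t|\bar z_1^m|+t^2|\omega_m|)$. The function $r_m\cdot d(x^m)$ is affine with slope $\omega_m$ along the top of $Q_m$, and the bases fill half of that side evenly. With $M=\max_m|\bar z_1^m|$, we conclude that

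$$|\bar z^m\cdot d(x^m)|+t|\omega_m|\le C(b_m+tM).\tag{14}$$

Integrating $e_{11}(z)$ along the sole shows that the numbers $\bar z_1^m$ differ from each other by at most $Ct^{-1/2}$. If the bottom of $Q_m$ lies in $\Gamma$, then non-penetration and the $L^2$ bound on the trace of $\tilde u$ give $\bar z_2^m\ge-Ct^{-1/2}$. For such squares, (14) yields

$$\tau(x^m)\,\bar z_1^m\le C(t^{-1/2}+tM).$$

Since $\tau$ takes both signs on $\Gamma$, we obtain $M\le C(t^{-1/2}+tM)$, and so $M\le Ct^{-1/2}$. Now (14) gives the bounds on $\bar z^m$, and also $\sum t^2\omega_m^2\le C$, which is the gradient bound. □

For $x\in\Gamma$, let

$$D_R(x)=(x-Rt,x+Rt)\times(0,Rt),\qquad\delta(x)=t+\|\nabla u\|_{L^2(S\cap D_4(x))}.$$

**LEMMA 3.5.** (Oscillation) *Let $x\in\Gamma$, and let $\bar u$ be the mean of $u$ over $S\cap D_4(x)$. Then*

$$p([x-2t,x+2t])\le C\delta(x),\qquad|u(y,0)-\bar u|\le C\delta(x)\quad\text{for a.e. }|y-x|<t.$$

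*Proof.* Translate $x$ to zero, rescale lengths by $t$, and write $\delta=\delta(x)$. Apply Lemma 3.2 with $I=(-4,4)$ and $I'=(-3,3)$. Testing with a cut-off function shows that $\chi p$ has mass at most $C\delta$. Since $|U[\chi q]|\le\mu U[\chi p]$, it suffices to prove that $U[\chi p]\le C\delta$ on $[-1,1]$.

On $I'\cap\Gamma$, (13) reads

$$u_2+g=U[\chi p]+c+O(\delta)$$

with a constant $c$. Averaging $u_2+g\ge0$ over this interval, whose length is at least one, gives $c\ge-C\delta$.

Let $p_0$ be the restriction of $p$ to $[-2,2]$. At a point of its support, the essential lower limit of $u_2+g$ along $\Gamma$ is zero. Since $U[\chi p]$ is lower semicontinuous, $U[p_0]\le U[\chi p]\le C\delta$ at such points.

If $p_0\ne0$ and $y\in[-1,1]$, let $y'$ be a nearest point of the support. Then $|y'-y''|\le2|y-y''|$ for every $y''$ in the support, so $U[p_0](y)\le U[p_0](y')+C\delta\le C\delta$. Finally, $U[\chi p-p_0]\le C\delta$ on $[-1,1]$. □

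**LEMMA 3.6.** (No concentration) *As $t\to0$, $\sup_{x\in\Gamma}\delta(x)\to0$, uniformly over all restrained states.*

*Proof.* Fix $R\ge\mu+4$ and $x\in\Gamma$, and let $Q_m$ be a square above $x$. By Lemma 3.4 there is a vector $c'$ perpendicular to $d(x)$ with $|c'-\bar z^m|\le C$ and $|c'|\le Ct^{-1/2}$. Let $c''$ be the mean of $\tilde u$ over $D_{4R}=D_{4R}(x)$. Put

$$v=u-c''-\hat c',$$

where $\hat c'$ is the extension of the constant field $c'$ from Lemma 3.1. Thus $v=\tilde u-c''$ on $B$, and $v=(\tilde u-c'')+(z-c')$ on $S$. Poincaré's inequality and Lemmas 3.4 and 3.5 give

$$\|v\|_{L^2((B\cup S)\cap D_{4R})}\le CRt,\qquad\|v\|_{L^\infty(\Gamma\cap D_{4R})}\le C(R),$$

where the first constant is independent of $R$. There are $O(Rt^{-2})$ struts meeting $D_{4R}$, and for these $|c'\cdot d_i|\le CRt^{1/2}$. By (11), $\|e(\hat c')\|^2_{L^2(\Omega_t\cap D_{4R})}\le C(R)t$.

We need a cut-off function that is constant on each strut. Let $Y=y_i$ on $T_i$. On $S$ and on $B$, let $Y$ be the function of $x_1$ that interpolates these values affinely between the ends of consecutive struts. Then $|\nabla Y|\le C$ and $|Y-x_1|\le(\mu+1)t$ near $x$. Take a smooth $0\le\zeta_0\le1$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$, and set

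$$\chi=\zeta_0\Big(\frac{Y-x}{Rt}\Big)\,\zeta_0\Big(\frac{x_2}{Rt}\Big).$$

This function equals one on $D_R$ and vanishes outside $D_{4R}$. Its gradient is zero on the struts and at most $C/(Rt)$ elsewhere.

Test (8) with $\chi v$, and estimate the contact terms by (4). Writing $E(A)=\int_Ah_t|e(u)|^2$, we obtain

$$E(D_R)\le C\,E(D_{4R}\setminus D_R)^{1/2}+C(R)\big(t^{1/2}+|\log t|^{-1/2}\big).$$

For any integer $k$, one of the radii $R,4R,\dots,4^{k-1}R$ has annular energy at most $C/k$, by (9). Letting first $t\to0$ and then $k\to\infty$ shows that $E(D_R)\to0$ uniformly, for each fixed $R$.

By Korn's inequality, $\nabla u$ is therefore within $o(1)$ of a constant matrix in $L^2(S\cap D_R)$. By Lemma 3.4, that matrix has bounded norm in $L^2(S\cap D_R)$, and hence norm at most $CR^{-1/2}$ in $L^2(S\cap D_4)$. Since $R$ is arbitrary, the result follows. □

### 3.5. Slip of the sole.

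The slip will be controlled through a one-dimensional maximum principle.

**LEMMA 3.7.** *Let $0<t\le1$. Let $p\ge0$ be a measure on $[0,L]$ without atoms, such that $p(I)\le\varepsilon$ for intervals of length at most $t$. Let $\alpha,\beta$ be measures with $|\alpha|,|\beta|\le Cp$, and define*

$$N(x)=\theta+\alpha([0,x]),\qquad y(x)=s+\frac1t\int_0^xN+\beta([0,x]).$$

*Suppose that $\theta s\ge0$ and $|N(L)|\le\varepsilon t$. Suppose also that, for some $c>0$, $\alpha\ge cp$ on $\{y>\varepsilon\}$ and $\alpha\le-cp$ on $\{y<-\varepsilon\}$. Then, with $C'=C'(C,c,L)$, either*

(i) $\max|y|\le C'\varepsilon$, *or*

(ii) $|\theta|+cp([0,L])\le\varepsilon t$ *and* $\max|y-s|\le C'\varepsilon$.

*Proof.* If $y>\varepsilon$ everywhere, then $\theta\ge0$, $N$ is nondecreasing, and $\theta+cp([0,L])\le N(L)\le\varepsilon t$. This gives (ii). The case where $y<-\varepsilon$ everywhere is symmetric.

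Otherwise, let $y(x)>\varepsilon$, and let $a\le b$ be the end points of the component of $\{y>\varepsilon\}$ that contains $x$. The function $N$ is nondecreasing on $[a,b]$. If $y(b)=\varepsilon$ and $N(x)\ge-\varepsilon t$, then

$$y(b)-y(x)\ge-L\varepsilon+\int_x^b\Big(\frac{c(b-\xi)}t-C\Big)dp(\xi)\ge-C'\varepsilon,$$

because the integrand is negative only within the distance $Ct/c$ of $b$. If $y(a)=\varepsilon$ and $N(x)\le\varepsilon t$, then in the same way

$$y(x)-y(a)\le L\varepsilon+\int_a^x\Big(C-\frac{c(\xi-a)}t\Big)dp(\xi)\le C'\varepsilon .$$

One of these two cases must occur. This is clear if $y(a)=y(b)=\varepsilon$. If $y(a)>\varepsilon$, then $a=0$, $y(b)=\varepsilon$ and $N(x)\ge\theta\ge0$. If $y(b)>\varepsilon$, then $b=L$, $y(a)=\varepsilon$ and $N(x)\le N(L)\le\varepsilon t$.

The lower bound on $y$ is symmetric, and (i) follows. □

The following is the main result of this section.

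**THEOREM 3.8.** (The sole sticks or is released) *For each $\eta>0$ and all sufficiently small $t$, every restrained state satisfies, for every $j$,*

$$\|u_1-\ell_j(u)\|_{L^\infty(\Gamma_j)}\le\eta,\qquad\min\{|\ell_j(u)|,\ |\theta_j|+p(\Gamma_j)\}\le\eta.\tag{15}$$

*Proof.* We drop the index $j$, and write $\sigma=\sigma(u)$. Let $\varepsilon=t^{1/2}+\sup_\Gamma\delta$, which tends to zero by Lemma 3.6. Define $N$ and $y$ as in Lemma 3.7, with

$$s=\ell(u),\qquad\alpha=-q+\tau p+t\tau'q,\qquad\beta=\nu p-\tau q .$$

We shall show that $y$ approximates the slip.

For a smooth function $\phi(x_1)$, consider the bending field

$$v=\big(\phi-(t-x_2)(\tau\phi)',\ -\tau\phi\big).$$

It is perpendicular to $d$ on the top of the sole, and its only nonzero strain component is $e_{11}$. By (12),

$$\int_S\sigma_{11}\big[\phi'-(t-x_2)(\tau\phi)''\big]+\theta\phi(0)+\int\phi\,d\alpha+t\int\tau\phi'\,dq=O\big(t^{3/2}\|\phi\|_{C^1}\big).\tag{16}$$

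Since $\int_S|\sigma|\le Ct^{1/2}$, the choice $\phi=1$ gives $|N(L)|\le Ct^{3/2}\le C\varepsilon t$.

Next, fix $x\in\Gamma$. Let $\phi$ be a smooth convex function that equals $(x-x_1)^+$ outside $[x-t,x+t]$ and has $\phi''\le C/t$. Put $\zeta=-\phi'$. The term with $(\tau\phi)''$ in (16) is $O(t^{3/2}+t\delta(x))$. By Lemma 3.5, replacing $\phi$ and $\zeta$ in the contact terms by $(x-x_1)^+$ and the indicator function of $[0,x]$ causes an error $O(t\delta(x))$. Hence

$$\frac1t\int_S\sigma_{11}\zeta=\frac1t\int_0^xN-\int_0^x\tau\,dq+O(\varepsilon).\tag{17}$$

The field $(0,(1-x_2/t)\zeta)$ vanishes on the top of the sole, and can be extended by zero. Using it in (8) gives

$$\frac1t\int_S\sigma_{22}\zeta=-p([0,x])+O(\varepsilon).\tag{18}$$

By Hooke's law and an integration by parts,

$$\frac1t\int_S(\sigma_{11}-\nu\sigma_{22})\zeta=\frac1t\int_S\zeta\,\partial_1u_1=-\ell(u)+\frac1t\int_S\phi''u_1 .$$

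The last term is a weighted mean of $u_1$, which differs from the mean over $S\cap D_4(x)$ by $O(\delta(x))$. Combining this with (17), (18) and Lemma 3.5, we find that

$$|u_1(\xi,0)-y(x)|\le C_1\varepsilon\qquad\text{for all }x\in\Gamma\text{ and a.e. }|\xi-x|<t.\tag{19}$$

If $x\in\Gamma$ and $y(x)>2C_1\varepsilon$, then $u_1$ has a positive lower bound near $x$. There $q=-\mu p$, so that

$$\alpha=(\mu+\tau-t\mu\tau')p\ge cp,\qquad c=\tfrac12(\mu-\max|\tau|).$$

Similarly, $\alpha\le-cp$ where $y<-2C_1\varepsilon$. Lemma 3.7 therefore applies, with $\varepsilon$ replaced by a fixed multiple. Since $y(0)=\ell(u)$, either of its alternatives, together with (19), gives (15). □

## 4. The exact relaxation.

### 4.1. Convergence of the states.

**THEOREM 4.1.** (Realization of the associated law) *In the setting of Section 2, let $h$ be an interior design. There are designs $h_k\in\mathcal H$ of the form in Section 3.2, with $h_k\to h$ in $L^1(\Omega)$, such that the following holds for every load $f$ and every gap $g$.*

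(a) *Each $h_k$ has Coulomb states. They can be chosen so that*

$$\|u^k-u^\circ\|_{h_k}\to0,\qquad F(u^k,p^k)\to-2\varphi(h).$$

(b) *Every sequence of Coulomb states of the designs $h_k$ has a subsequence along which, for some $J\subset\{1,\dots,n\}$,*

$$\|u^k-u^J\|_{h_k}\to0,\qquad F(u^k,p^k)\to-2\Pi(u^J,h).$$

*For each $j\notin J$, $p^k(\Gamma_j)\to0$ along the subsequence, and $u^J_2+g\ge0$ on $\Gamma_j$.*

*Proof.* For large $k$, choose $\tau=\tau^k$ equal to $(1-1/k)\mu\cos(kx_1)$ near each $\Gamma_j$. Then choose $t_k\le k^{-2}$ so small that (15) holds with $\eta=1/k$ for all data with $\|f\|+\|g\|_{C^{0,1}}\le k$. This defines $h_k$ independently of $f$ and $g$. Coulomb states exist by Lemma 3.3 with $\Phi_j=0$.

*Step 1: the limit constraint.* Fix $f$ and $g$, and consider any restrained states with $\theta^k\to0$. By (9), we may assume that $\tilde u^k\rightharpoonup u$ in $\mathcal V$, with strong convergence of the traces in $L^2(\Gamma)$, and that $(p^k,q^k)\rightharpoonup(p,q)$. Put $s_j^k=\ell_j(u^k)$.

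Let $A_k$ be the set of points of $\Gamma_j$ of the form $y-t_k\tau_i$ with $y\in I_i$, and let $\hat\tau_k=\tau_i$ at such a point. By (2), (10) and (15),

$$\tilde u_2^k+g+\hat\tau_k(\tilde u_1^k-s_j^k)\ge-r_k\quad\text{on }A_k,\qquad\text{where }\|r_k\|_{L^2(A_k)}\to0.\tag{20}$$

For $0<\mu'<\mu$, the indicator function of each of the two sets $\{\pm\hat\tau_k>\mu'\}\subset A_k$ converges weakly$^*$ to a positive constant. Integrating (20) over these two sets shows that $s_j^k$ is bounded, so we may assume that $s_j^k\to s_j$. Passing to the limit on each set gives

$$u_2+g\pm\mu(u_1-s_j)+(\mu-\mu')|u_1-s_j|\ge0\quad\text{on }\Gamma_j.$$

Letting $\mu'\to\mu$, we obtain $u_2+g\ge\mu|u_1-s_j|$ on $\Gamma_j$.

Let $J=\{j\mid s_j=0\}$. Then $u\in\mathcal U_J$. For $j\notin J$, (15) gives $p^k(\Gamma_j)\to0$, and $u_2+g\ge0$ holds on $\Gamma_j$. Since $|q|\le\mu p$, it follows that $\Lambda(u)\ge0$.

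*Step 2: the limit equation.* The area of the layer tends to zero, so $a_{h_k}(u^k,v)\to a_h(u,v)$ and $\|v\|_{h_k}\to\|v\|_h$ for every $v\in\mathcal V$. Passing to the limit in (8), first for bounded $v$, gives (1). Testing (8) with $u^k$ gives

$$\|u^k\|_{h_k}^2\le f(\tilde u^k)-\langle p^k,g\rangle\longrightarrow f(u)-\langle p,g\rangle=\|u\|_h^2-\Lambda(u).$$

Consequently, $\limsup\|u^k-u\|^2_{h_k}\le-\Lambda(u)\le0$. Thus $\Lambda(u)=0$, and $u=u^J$ by (6). Also $F(u^k,p^k)\to F(u,p)=-2\Pi(u^J,h)$. With $\theta^k=0$, this proves (b).

*Step 3: selection.* Let $p^\circ$ be the contact pressure of $u^\circ$, and let $J^\circ=\{j\mid p^\circ(\Gamma_j)>0\}$. Apply Lemma 3.3 with

$$\Phi_j(s)=\tfrac12\big((|s|-1/k)^+\big)^2\quad(j\in J^\circ),\qquad\Phi_j=0\quad(j\notin J^\circ).$$

For $j\in J^\circ$ we have $|\theta_j^k|=(|s_j^k|-1/k)^+$. By (15), $|\theta_j^k|\le1/k$ and $|s_j^k|\le2/k$ for large $k$. Steps 1 and 2 therefore apply, and always produce a set $J\supset J^\circ$. For such a set, $u^\circ$ satisfies (6), so $u^J=u^\circ$. Hence the whole sequence converges, and $p^k(\Gamma_j)\to p^\circ(\Gamma_j)$.

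For $j\in J^\circ$ and large $k$, we then have $p^k(\Gamma_j)>1/k$. By (15), $|s_j^k|\le1/k$, which means that $\theta_j^k=0$. The artificial forces thus vanish for all large $k$, and the restrained states are Coulomb states. This proves (a). □

By (b), no selection is needed among states in which every segment carries a total pressure bounded away from zero. Nor is it needed when $n=1$ and the displacement $u^\emptyset$, computed without the obstacle, penetrates the obstacle. In that case *every* sequence of Coulomb states has the limit in (a).

### 4.2. The optimal value.

**THEOREM 4.2.** (Exact convex relaxation) *In the setting of Section 2, and for every $\mu>0$, the lower semicontinuous envelope of $F_C$ on $\mathcal H$ is the convex function $-2\varphi$, both in the $L^1$ topology and in the weak$^*$ topology. In particular,*

$$\inf_{h\in\mathcal H}F_C(h)=-2\min_{v\in\mathcal U}\ \max_{h\in\mathcal H}\ \Pi(v,h)=-2\Pi^*.\tag{21}$$

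*For each $h\in\mathcal H$ and any finite number of loads, there is one sequence $h_k\to h$ in $L^1$ with $F_C(h_k)\to-2\varphi(h)$ for all of these loads.*

*Proof.* The function $-2\varphi$ is lower semicontinuous in both topologies, and it is a minorant of $F_C$ by Lemma 2.1. It remains to construct the sequence.

For interior $h$, Theorem 4.1(a) and the lower bound give $F_C(h_k)\to-2\varphi(h)$ for every load. For general $h$, the designs $h^\varepsilon=(1-\varepsilon)h+\varepsilon V/|\Omega|$ are interior. By concavity and upper semicontinuity, $\varphi(h^\varepsilon)\to\varphi(h)$ as $\varepsilon\to0$, also when $\varphi(h)=-\infty$. A diagonal sequence now serves any finite set of loads. □

It follows that minimizing a positively weighted sum of the compliances of finitely many loads, or the largest of them, also has an exact convex relaxation.

### 4.3. Existence of an optimal design.

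The assumptions in the second part of the next result, a unique design without mechanisms at the contact, are similar to those discussed in [18, Sec. 3.6].

**PROPOSITION 4.3.** *Let $(u^*,h^*)$ be a saddle point, with contact forces $(p^*,q^*)$.*

(a) *If $\langle p^*,|u_1^*|\rangle=0$, then $(u^*,p^*,q^*)$ is a Coulomb state, and $h^*$ with this state solves* (5).

(b) *Suppose that $h^*$ is the only maximizer of $\varphi$, and that $\|v\|_{h^*}=0$ implies $v=0$ on $\Gamma$. If $\langle p^*,|u_1^*|\rangle>0$, then no design has a Coulomb state that attains the infimum in* (5).

*Proof.* In case (a), $\langle q^*,u_1^*\rangle=0$, so (6) implies (2) and (3). The objective value is $-2\Pi^*$.

In case (b), suppose that a state $(u,p,q)$ of $h$ has the value $-2\Pi^*$. Lemma 2.1 gives $h=h^*$. Taking $v=u^*$ in (7), we find that $\|u-u^*\|_{h^*}=0$ and $\langle p,|u_1|\rangle=0$. The first equality implies that $p=p^*$ and that $u=u^*$ on $\Gamma$. This contradicts the second. □

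**REMARK 4.4.** Case (b) occurs for every $\mu>0$. Take $n=1$, a smooth nonzero $p^*\ge0$ supported in $\Gamma$, and $q^*=-\mu p^*$. In $O\cap\Omega$, let $u^*$ be the Flamant field of this traction, translated so that $u_1^*>0$ and $g:=\mu u_1^*-u_2^*\ge0$ on $\Gamma$. Extend $u^*$ to $\mathcal V$ so that its strain vanishes on a closed disc $D\subset\Omega\setminus\bar O$ and is nonzero almost everywhere else. Let $h^*$ be the indicator function of $\Omega\setminus D$, put $V=|\Omega\setminus D|$, and define $f$ by (1). Then $f$ is a load, (6) holds, and $h^*$ is the only maximizer of $\Pi(u^*,\cdot)$. All the assumptions of (b) follow. □

## 5. The discretized problem.

### 5.1. Convergence of the optimal values.

Suppose now that $\Omega$ is a union of squares of a Cartesian grid, and that the end points of the segments $\Gamma_j$ and of the arcs of $\Gamma_D$ are grid nodes. Refine the grid uniformly to the size $\Delta$, and cut all squares by parallel diagonals. Displacements are continuous and piecewise linear, and designs $h\in\mathcal H$ are constant on each triangle.

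The contact forces act at the nodes on $\Gamma$, and (2) and (3) are imposed node by node. Let $F_\Delta$ be the optimal value of the resulting finite-dimensional MPEC. Let $\Pi_\Delta^*$ be the discrete saddle value, with $v_2+g\ge\mu|v_1|$ imposed at the same nodes.

On a mesh, a single node acts as a hinge. This permits a much simpler layer.

**THEOREM 5.1.** (Asymptotic exactness) *On these meshes, $-2\Pi_\Delta^*\le F_\Delta$ for every $\Delta$, and both sides converge to $-2\Pi^*$ as $\Delta\to0$.*

*Proof.* The calculation in Lemma 2.1 holds for nodal forces, and gives the inequality.

Lipschitz fields are dense in $\mathcal U$. Indeed, if smooth fields converge to an element of $\mathcal U$, their violations $(\mu|v_1|-v_2-g)^+$ are Lipschitz and tend to zero in $H^{1/2}(\Gamma)$. They can therefore be removed by Lipschitz corrections of $v_2$ that tend to zero in $H^1$. The nodal interpolants of a Lipschitz field in $\mathcal U$ are feasible and converge in $H^1$. Since $\psi$ is continuous, $\limsup\Pi_\Delta^*\le\Pi^*$.

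It remains to bound $F_\Delta$ from above. Fix an interior $h$, and integers $a\ge1$ and $b\ge3$ with $a/b\le\mu$. Remove the $b$ rows of squares above each segment, extended by one square at both ends, and call the remaining domain $B$. These domains are uniformly Lipschitz, so Korn's inequality and extension to $\Omega$ hold with uniform constants [16].

Choose *feet* $(x^i,0)$ along $\Gamma$ with the spacing $(2a+3)\Delta$, and *heads* $P_i=(x^i\pm a\Delta,b\Delta)$ with alternating signs. Put $d_i=(\pm a/b,1)$. Join each foot to its head by a *link* of unit thickness, consisting of

- the rectangle $|x_1-x^i|\le(a+1)\Delta$, $\Delta\le x_2\le(b-1)\Delta$;
- the triangle of the bottom row that meets $x_2=0$ only at the foot;
- the triangle of the top row that meets $x_2=b\Delta$ only at the head.

We use all links whose rectangles lie above $\Gamma$. On $B$, use the element means of $h$, scaled to give the volume $V$. The rest is void.

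The links are disjoint, and each is connected through element edges. Given the displacements of its head and foot, the least energy of a link therefore vanishes only for rigid motions, and equals

$$\tfrac12k_i\big((u(P_i)-u(x^i,0))\cdot d_i\big)^2 .$$

By scale invariance, $k_i$ takes one of two positive values that do not depend on $\Delta$.

Let $\Pi_B$ be the potential energy of the body alone, and let $u$ minimize

$$\Pi_B(u)+\tfrac12\sum_ik_i\big((u(P_i)\cdot d_i+g(x^i))^-\big)^2.\tag{22}$$

Give the $i$th foot the displacement $(0,\max\{-g(x^i),u(P_i)\cdot d_i\})$, and extend $u$ into the links with least energy. Give the other contact nodes the displacement $(0,-g)$. The contact force at the $i$th foot is then $k_i(u(P_i)\cdot d_i+g(x^i))^-d_i$. It lies in the friction cone, and vanishes if the foot is lifted. No contact node slips. We have thus constructed an exact discrete Coulomb state, whose objective value is $-2$ times the minimum of (22).

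Comparison with the field $G$ of Section 3.2 shows that the sum in (22) and the $H^1$ norm of the extension $\tilde u$ of $u|_B$ are bounded. The value $u(P_i)$ differs from the mean of $\tilde u$ over the corresponding period of $\Gamma$ by at most $C\|\nabla\tilde u\|_{L^2}$, taken over a patch of diameter $O(\Delta)$. These patches have bounded overlap. Multiplying the sum in (22) by $\Delta$ therefore shows that every weak limit of $\tilde u$ satisfies $u_2+g\ge(a/b)|u_1|$ on $\Gamma$.

By lower semicontinuity, $\limsup F_\Delta\le-2\varphi_{a/b}(h)$, where $\varphi_{a/b}$ is $\varphi$ with $\mu$ replaced by $a/b$. As $a/b\uparrow\mu$, weak compactness gives $\varphi_{a/b}(h)\to\varphi(h)$. Taking the supremum of $\varphi$ over the interior designs completes the proof. □

### 5.2. Performing projections.

The discrete saddle problem differs from that of [18] only in its feasible set of displacements. Subgradients are obtained from the same continuous knapsack problem. The projection still acts on each contact node separately. With $(s,r)=(v_1,v_2+g)$, it leaves the point unchanged if $r\ge\mu|s|$, and otherwise maps it to

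$$\frac{(|s|+\mu r)^+}{1+\mu^2}\,(\operatorname{sgn}s,\ \mu).$$

An iteration of the subgradient method thus has the same order of cost with friction as without it. By Lemma 2.1, each feasible iterate $v$ gives the lower bound $-2\max_h\Pi(v,h)$ on the *global* optimum of the discrete MPEC. On a fixed mesh, we do not claim that the best such bound is exact. By Theorem 5.1, its error tends to zero as the mesh is refined.
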